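# Transformed Density Rejection of Third Order for Densities with Piecewise Monotone Local Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract** Transformed density rejection bounds a density by functions that become linear under a power transformation $T_c$. With $N$ intervals, the ratio $\rho$ of the areas below hat and squeeze is known to be $1+O(N^{-2})$. We ask what can be gained if the algorithm, instead of the user, selects the exponents $c$. For smooth positive densities with piecewise monotone local concavity and tails that are $T_c$-concave for some $c>-1$, we show that the best ratio is $1+(A+o(1))N^{-3}$, and we determine $A$. Given a suitable starting partition and nondegenerate stationary points, an algorithm attains third order from the log-density and its first derivative alone. We also prove that the local concavity of a Generalized Hyperbolic density with $\lambda<1$, $\delta>0$ and $|\beta|<\alpha$ has exactly one turning point on each side of the mode. So the method applies to these densities, and an unproved assertion of Hörmann and Leydold holds for every $c<0$.

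**Key words:** non-uniform random variate generation, transformed density rejection, local concavity, power mean, Generalized Hyperbolic distribution

## 1 Introduction

A rejection generator for a density $f$ needs a hat $h\ge f$ that is easy to sample from. A squeeze $s\le f$ saves evaluations of $f$. The ratio $\rho=\int h/\int s$ bounds the expected number of iterations per variate, and $\rho-1$ bounds the expected number of evaluations of $f$. One therefore wants $\rho$ close to one with a small table.

Gilks and Wild [7] built $h$ and $s$ from tangents and secants of a concave log-density. Hörmann [9] replaced the logarithm by the transformations $T_c(y)=y^c$ for $c>0$, $T_0(y)=\log y$, and $T_c(y)=-y^c$ for $c<0$. Evans and Swartz [5] admitted inflection points at known positions. Botts, Hörmann and Leydold [4] only require a partition with at most one inflection point of $T_c\circ f$ per interval. Hörmann and Leydold [10] then removed the second derivative from the input of that method.

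The rate established for these methods is $\rho=1+O(N^{-2})$ with $N$ intervals, see [4, 11]. The related constructions in [8, 13] also rest on piecewise linear bounds. Polynomial envelopes of higher order are available [6], but they need higher derivatives and the inversion of polynomials of higher degree.

It is pointed out in [10] that $c$ may differ between the intervals of the starting partition. Since inflection points are no longer an obstacle there, one can go further and ask: *how small can $\rho$ be made if the algorithm picks the exponents anew in every interval?* We have not found this question in the literature. Under the smoothness, shape and tail conditions (C1)–(C3) below, the answer is

$$\rho_N=1+\frac{\left(\int (f'^2|\ell'|/f)^{1/4}\right)^4+o(1)}{108\,N^3\int f},$$

where $\ell=(f/f')'$ is the local concavity of [11]. The gain comes from choosing $c$ so that the interval *does* contain an inflection point. Such exponents can be computed from the same two functions that [10] uses, and the hat is still inverted in closed form.

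Section 2 constructs hat and squeeze. Section 3 gives a bound on the table size that is uniform over a large class of densities, followed by the optimal constant. Section 4 contains the algorithm and its setup cost. Section 5 treats the Generalized Hyperbolic distribution and truncated distributions.

## 2 Transformed Density Rejection with Variable Exponents

The density $f$ need not be normalized. Put $w=f'/f$. Where $w\ne0$, the *local concavity* is $\ell=(1/w)'=-w'/w^2$. Its values are unchanged by affine changes of the variable. Differentiation shows that

$$(T_c\circ f)''\ \text{ has the sign of }\ c-\ell. \tag{1}$$

We call $\ell$ a *valley* on an interval if it first decreases strictly and then increases strictly. Either part may be empty. A *peak* is the negative of a valley. Our conditions are the following.

- **(C1)** $f$ is positive and integrable. Its domain is an interval divided into finitely many closed *pieces*, each bounded or a half-line. On each piece $f$ is $C^3$, and $f'\neq0$ in the interior.
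- **(C2)** On each bounded piece $\ell$ is monotone, a valley or a peak.
- **(C3)** On each unbounded piece $\ell$ is monotone and $\ell\ge c_0$, where $c_0\in(-1,0]$.

A function $M$ is *$T_c$-linear* on an interval if $M$ is positive in its interior and $T_c\circ M$ is affine there. A *table* is a finite partition into *cells*, together with bounds $s\le f\le h$ on each cell. Each bound is $T_c$-linear for an exponent of its own, and $s=0$ is also allowed. The *gap* of a cell or of a table is $\int(h-s)$.

Let $f$ be positive, continuous and strictly monotone on $[a,b]$, and put $\Delta=\log(f(b)/f(a))$. The secant of $T_c\circ f$, transformed back, is the power mean

$$M_c(x)=\left(\frac{b-x}{b-a}f(a)^c+\frac{x-a}{b-a}f(b)^c\right)^{1/c}.$$

For $c=0,\pm\infty$ we take limits in the interior. Thus $M_\infty=\max f$ and $M_{-\infty}=\min f$.

**Lemma 1** *For $c<c'$ we have $M_c\le M_{c'}$ and*

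$$\int_a^b(M_{c'}-M_c)\le(b-a)\,\max f\cdot\min\{1,\ |\Delta|,\ (c'-c)\Delta^2/8\}.$$

*Proof* Fix $x$. Then $\log M_c=\Lambda(c)/c=\int_0^1\Lambda'(cu)\,du$, where $\Lambda$ is the cumulant generating function of a variable with values $\log f(a)$ and $\log f(b)$. As $0\le\Lambda''\le\Delta^2/4$, the derivative of $\log M_c$ in $c$ lies in $[0,\Delta^2/8]$. Also $\log(M_{c'}/M_c)\le|\Delta|$. Now use $M_{c'}-M_c\le M_{c'}\min\{1,\log(M_{c'}/M_c)\}$. ∎

The function $\psi(u)=(e^u-1)/u$ increases from $\psi(-\infty)=0$ to $\infty$. The logarithmic derivative of $M_c$ equals $\Delta\psi(c\Delta)/(b-a)$ at $a$ and $\Delta\psi(-c\Delta)/(b-a)$ at $b$. The first value increases strictly with $c$, and the second decreases strictly. For differentiable $f$ we define $c_l,c_r\in[-\infty,\infty]$ by

$$\psi(c_l\Delta)=\frac{(b-a)w(a)}{\Delta},\qquad \psi(-c_r\Delta)=\frac{(b-a)w(b)}{\Delta}. \tag{2}$$

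These are the exponents for which the secant is also the tangent at $a$ or at $b$, respectively.

**Theorem 1** *Let $f$ be positive and $C^2$ on $[a,b]$, with $f'\ne0$ on $(a,b)$.*

*(a) The exponents $c_l$ and $c_r$ lie in $[\inf\ell,\sup\ell]$.*

*(b) If $\ell$ is monotone, then $M_{\min(c_l,c_r)}\le f\le M_{\max(c_l,c_r)}$.*

*Proof* For real $c$ let $D=T_c\circ f-T_c\circ M_c$. Then $D(a)=D(b)=0$. The signs of $D'(a)$, $D'(b)$ and $D''$ are those of $c_l-c$, $c-c_r$ and $c-\ell$, respectively.

If $c\ge\sup\ell$, then $D$ is convex. Hence $D'(a)\le0\le D'(b)$, that is, $c\ge c_l,c_r$. The lower bound in (a) is symmetric.

For (b), let $c>\max(c_l,c_r)$, so that $D'(a)<0<D'(b)$. If $D$ were positive somewhere, $D'$ would take the signs $-,+,-,+$ in this order. Then $c-\ell$ would take the signs $+,-,+$, which monotonicity excludes. Thus $f\le M_c$, and we let $c$ decrease to $\max(c_l,c_r)$. If this maximum is $\infty$, the bound is trivial. The lower bound is symmetric. ∎

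*Remark 1* For finite $c=c_l$, the function $D$ has a double zero at $a$ and a zero at $b$. Unless $D\equiv0$, the second derivative of $T_c\circ f$ therefore changes sign in the cell. We are in a boundary case of [10, Table 2], where a tangent and the secant coincide.

The area below $M_c$ is $(b-a)f(a)\,\psi((c+1)\Delta)/\psi(c\Delta)$. For uniform $U$, inversion gives the variate

$$X=a+(b-a)\,\frac{[1+U(e^{(c+1)\Delta}-1)]^{c/(c+1)}-1}{e^{c\Delta}-1}, \tag{3}$$

with limits taken for $c=0,-1,\pm\infty$.

## 3 The Number of Cells

### 3.1 A Uniform Bound

The first bound involves no norm of a derivative of $f$. It allows zeros and poles at the boundary, as well as unbounded domains.

**Theorem 2** *For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Let $f$ be positive, integrable and $C^2$ on an open interval, with $f'\ne0$, $\ell$ monotone and $|1+\ell|\ge\gamma$. Then for every $\varepsilon\in(0,1]$ there is a table with at most $C_\gamma\varepsilon^{-1/3}$ cells and gap at most $\varepsilon\int f$.*

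*Proof* We may assume that $\int f=1$ and that $f$ decreases. For each integer $n\ge2$ we construct $O(n)$ cells with gap $O(n^{-3})$, where the constants depend only on $\gamma$.

In the coordinate $y=-\log f(x)$ the mass has density $p=f/|w|$, and

$$\frac{d}{dy}\log p=-(1+\ell).$$

Thus $p$ and $r=|1+\ell|$ are monotone. Put $K=\lceil3\log_2n\rceil$ and $L=1+\lceil(7/\gamma)\log n\rceil$. Consider the intervals

$$J_0=\{r<2\},\qquad J_k=\{2^k\le r<2^{k+1}\}\quad(0<k<K),\qquad J_K=\{r\ge2^K\}.$$

By integrability, $y$ is finite at the end of $J_k$ where $p$ is largest. Starting from that end, cut off blocks $B_{k,0},\dots,B_{k,L-1}$ of $y$-length $2^{-k}$, stopping early if $J_k$ is exhausted. Call what is left the remainder of $J_k$. A shift by one block multiplies $p$ by at most $e^{-\gamma}$, so $B_{k,i}$ has mass at most $e^{-\gamma i}$.

*Blocks.* On a block $f$ varies by a factor of at most $e$. Hence its length times $\max f$ is at most $e$ times its mass. For $k=K$ we use constant bounds, with total gap at most $e2^{-K}\le en^{-3}$.

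For $k<K$ put $a_{ki}=2^{-k}e^{-\gamma i}$ and $n_{ki}=\lceil na_{ki}^{1/4}\rceil$. Cut $B_{k,i}$ into at most $2n_{ki}$ cells, on each of which $|\Delta|\le2^{-k}/n_{ki}$ and $\ell$ varies by at most $2^{k+1}/n_{ki}$. By (1), $M_{\inf\ell}\le f\le M_{\sup\ell}$ on each cell. By Lemma 1 the block contributes a gap of at most

$$\frac e4\,\frac{a_{ki}}{n_{ki}^3}\le\frac{a_{ki}^{1/4}}{n^3}.$$

Since $\sum a_{ki}^{1/4}=O(1)$, the blocks give gap $O(n^{-3})$ with $O(n+KL)=O(n)$ cells.

*Remainders.* Each remainder $(a,b)$ becomes one cell with squeeze $0$.

If $1+\ell\ge\gamma$, then $T_{\gamma-1}\circ f$ is concave. Its tangent at $a$ gives a hat of area at most $p/\gamma$, with $p$ evaluated at $a$. Comparison with the preceding block shows that $p\le2^ke^{-\gamma(L-1)}$ there.

If $1+\ell\le-\gamma$, then $f^c$ is concave and positive for $c=-1-\gamma$. Moreover $a$ is finite, because $f\ge f(b)$ is integrable. Hence $f(b)\,((x-a)/(b-a))^{1/c}$ is a hat. Its area is $(1+1/\gamma)f(b)(b-a)$. This is at most $2/\gamma$ times the mass of the remainder, and that mass is at most $e^{-\gamma L}$.

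In both cases the remainders together contribute at most $(K+1)2^{K+1}e^{-\gamma(L-1)}/\gamma=O(n^{-3})$. ∎

*Remark 2* The hypothesis on $|1+\ell|$ cannot be dropped. The density $1/(x\log^2x)$ on $(e,\infty)$ has monotone $\ell$ with limit $-1$. It has no table with finite gap, since an integrable $T_c$-linear tail is $O(x^{-1-\sigma})$ for some $\sigma>0$.

### 3.2 The Optimal Constant

Put $\Phi=fw^2|\ell'|$. Let $g(I)$ be the infimum of the gaps of all tables whose only cell is $I$. The lower bound in the next lemma uses a quadrature rule, as is classical in one-sided approximation [2].

**Lemma 2** *Let $f$ be positive and $C^3$, with $f'\neq0$, on a compact interval. Uniformly over its subintervals $I=[a,a+t]$, as $t\to0$,*

$$g(I)=t^4\,\bigl(\Phi(a)/108+o(1)\bigr).$$

*Proof* If $M$ is $T_c$-linear and not constant, then $H=\log M$ satisfies

$$(1/H')'=c,\qquad H''=-cH'^2,\qquad H'''=2c^2H'^3.$$

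Also $w''=2\ell^2w^3-\ell'w^2$. Put $E=H-\log f$ and $d=w(a)^2\ell'(a)$. It follows that

$$c=\ell(a)+O(t)\ \text{ and }\ H'=w(a)+O(t)\text{ on }I\quad\Longrightarrow\quad E'''=d+o(1)\text{ on }I. \tag{4}$$

*Upper bound.* Take the power mean with exponent $c_r$ on $[a,a+2t/3]$. By Theorem 1(a), $c_r=\ell(a)+O(t)$, and $H'=w$ at $a+2t/3$. So for small $t$ this function extends to $I$, and (4) applies. The error formula of Hermite interpolation gives

$$E(x)=\tfrac d6(x-a)(x-a-\tfrac{2t}3)^2+o(t^3).$$

The mirrored construction gives $\tfrac d6(x-a-t)(x-a-\tfrac t3)^2+o(t^3)$. The two cubics have opposite constant signs on $I$, and each has absolute integral $|d|t^4/216$. Multiplying the two functions by constants $e^{o(t^3)}$ turns them into a hat and a squeeze with the claimed gap.

*Lower bound.* It suffices to consider tables with gap $O(t^4)$. Let $M$ be the hat or the squeeze. Divide $I$ into seven equal parts. The odd-numbered parts contain points $x_1<\dots<x_4$ at which $E=O(t^3)$.

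The mean value theorem on $[x_1,x_2]$ and on $[x_3,x_4]$ gives two points, at least $t/7$ apart, where $H'=w(a)+O(t)$. As $1/H'$ is affine with slope $c$, we get $c=O(1)$ and $H'=w(a)+O(t)$ on all of $I$. The second divided difference of $E$ at $x_1,x_2,x_3$ is $O(t)$. So $E''=\ell w^2-cH'^2$ is $O(t)$ at some point, and $c=\ell(a)+O(t)$. Thus (4) applies, and $E=O(t^2)$ on $I$.

The two Radau rules state that, for some $\xi,\xi'\in I$,

$$\int_IE=\tfrac t4E(a)+\tfrac{3t}4E(a+\tfrac{2t}3)+\tfrac{t^4}{216}E'''(\xi)=\tfrac t4E(a+t)+\tfrac{3t}4E(a+\tfrac t3)-\tfrac{t^4}{216}E'''(\xi').$$

Since $E$ has constant sign, one of them yields $\int_I|E|\ge(|d|-o(1))t^4/216$. Finally $|M-f|=(f(a)+o(1))|E|$. Adding the contributions of hat and squeeze completes the proof. ∎

**Theorem 3** *Assume (C1)–(C3), and let $\rho_N$ be the infimum of $\rho$ over all tables with at most $N$ cells. Then $\int\Phi^{1/4}<\infty$ and*

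$$\lim_{N\to\infty}N^3(\rho_N-1)=\frac{\left(\int\Phi^{1/4}\right)^4}{108\int f}.$$

*Proof* Let $\int f=1$. A table with gap $G<1$ has $G\le\rho-1\le G/(1-G)$. So we may study the infimal gap $G_N$ instead.

Fix $\varepsilon\in(0,\frac12)$. At an end of a piece where $f'=0$, the function $1/w$ is unbounded. Since $\ell$ is monotone near that end, $|\ell|\to\infty$ there. We can therefore remove intervals of total mass at most $\varepsilon^4$ at the stationary and the infinite ends of the pieces, such that Theorem 2 applies to each with $\gamma=1+c_0$. For large $N$ they are covered by at most $\varepsilon N$ cells with gap at most $C\varepsilon N^{-3}$, where $C$ does not depend on $\varepsilon$.

The rest $\Omega$ is a finite union of intervals to which Lemma 2 applies. For $\eta>0$ put $m(I)=\int_I(\Phi+\eta)^{1/4}$. Cut $\Omega$ into at most $(1-2\varepsilon)N+O(1)$ cells with $m(I)\le m(\Omega)/((1-2\varepsilon)N)$. For large $N$ each has $g(I)\le m(I)^4/108$. Hence

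$$\limsup N^3G_N\le\frac{m(\Omega)^4}{108(1-2\varepsilon)^3}+C\varepsilon<\infty .$$

Letting $\eta\to0$ and then $\varepsilon\to0$ gives the upper bound.

Conversely, let $\Omega$ be a finite union of compact intervals, interior to the pieces, on which $\Phi>0$. By Lemma 2 there is a $t_0>0$ such that $g(I)\ge(1-\varepsilon)(\int_I\Phi^{1/4})^4/108$ for all $I\subset\Omega$ of length at most $t_0$. Restrict a table with $N$ cells to $\Omega$ and cut it along a fixed grid of mesh $t_0$. This leaves at most $N+O(1)$ cells. By Hölder's inequality,

$$\liminf N^3G_N\ge\frac{1-\varepsilon}{108}\Bigl(\int_\Omega\Phi^{1/4}\Bigr)^4 .$$

Let $\varepsilon\to0$ and let $\Omega$ exhaust $\{\Phi>0\}$. This proves the lower bound and the finiteness of the integral. ∎

The limit is positive unless $\ell$ is constant on every piece. Apart from that case, no choice of exponents gives an order higher than three.

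*Remark 3* The standard normal density has $\ell=x^{-2}$ and $\Phi=2f/|x|$. Hence

$$N^3(\rho_N-1)\to\sqrt{2/\pi}\;8^{3/2}\,\Gamma(3/8)^4/108\approx5.28 .$$

For the fixed exponent $c=0$ and optimal spacing, the usual leading term is $(\int f^{1/3})^3/(8N^2)\approx4.08/N^2$. The two leading terms equal $10^{-3}$ at $N\approx17$ and $N\approx64$. They equal $10^{-6}$ at $N\approx174$ and $N\approx2020$.

## 4 The Algorithm

The constructions of Section 3 use $\ell$, and thus the second derivative. The following algorithm does not. It works with three kinds of cells.

| Kind | Hat and squeeze | Splitting rule |
|---|---|---|
| Regular (bounded, $\ell$ monotone) | Theorem 1(b) | Bisect. |
| Bracket ($\ell$ a valley or a peak) | $\max f$ and $\min f$ | See below. |
| Tail (half-line) | $T_{c_0}$-tangent at the finite end, and $0$ | At the $j$th split, cut off a regular cell of length $2^j$. |

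A bracket is split as in a search for the extremum of a unimodal function [12]. Divide it into six equal parts and compute the secant slope of $1/w$ on each part. These slopes are the averages of $\ell$, and they are infinite at a stationary end. Select a part with the smallest slope for a valley, or with the largest slope for a peak. Three consecutive parts that include this part and its neighbours form the new bracket. The other three parts become regular cells.

To see that this rule is valid, suppose that the turning point lies in part $k$. The averages are strictly monotone on either side of part $k$. So the selected part is $k-1$, $k$ or $k+1$, and part $k$ stays in the bracket.

**Algorithm 1**

*Input:* $\log f$ and $w$; the pieces of (C1) with their shapes in (C2); $c_0$; a tolerance $\varepsilon$.

*Setup*

1. Make each piece a cell of the appropriate kind.
2. While $\int h>(1+\varepsilon)\int s$, split a cell with the largest gap.

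*Generation*

3. Choose a cell with probability proportional to the area below its hat.
4. Generate $X$ from this hat by inversion, using (3) on bounded cells.
5. Generate a uniform $U$. If $Uh(X)\le s(X)$, or else if $Uh(X)\le f(X)$, return $X$. Otherwise go to Step 3.

We assume exact real arithmetic. Solving (2) means inverting the fixed function $\psi$, and needs no further evaluations of $f$.

**Theorem 4** *Assume (C1)–(C3), and assume $f''\ne0$ at every end of a piece where $f'=0$. Then Algorithm 1 returns variates with density proportional to $f$. For fixed $f$ and $\varepsilon\to0$, its setup uses $O(\varepsilon^{-1/3})$ cells and evaluations of $\log f$ and $w$.*

*Proof* All hats and squeezes are valid, so only the cost needs proof. The splitting rules define a fixed forest of possible cells. We show that $O(\eta^{-1/4})$ of them have gap greater than $\eta$, as $\eta\to0$.

By (C3), $f=O(|x|^{-1-\sigma})$ for some $\sigma>0$, and $1/|w|=O(|x|)$. The gap of a tail is $f/((1+c_0)|w|)$ at its finite end, which is $O(2^{-\sigma j})$ after $j$ splits. The brackets form finitely many chains with halving lengths. So do the regular cells that touch a stationary end. Among all these cells, $O(\log(1/\eta))$ have gap greater than $\eta$.

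The remaining cells form binary trees. Let $J$ be the root of such a tree and $F=\max_Jf$. For $I\subset J$, let $v_I$ and $\omega_I$ be the oscillations of $f^{1/3}$ and of $\ell$ on $I$. Both are additive in $I$. Put

$$E_I=|I|\,v_I^2\,(v_I+F^{1/3}\omega_I).$$

We have $v_I\ge\frac14(\max_If)^{1/3}\min(1,|\Delta|)$. Lemma 1 and Theorem 1(a) therefore bound the gap of $I$ by $64E_I$. By Hölder's inequality, the $2^i$ cells of depth $i$ satisfy $\sum E_I^{1/3}\le(2^{-i}E_J)^{1/3}$. The number of cells in the tree with gap greater than $\eta$ is thus at most

$$\sum_{i\ge0}\min\{2^i,\ 4(2^{-i}E_J/\eta)^{1/3}\}\le C\,(E_J/\eta)^{1/4}$$

with an absolute constant $C$. It remains to show that $\sum_JE_J^{1/4}<\infty$.

Consider a bounded piece, or the first cell cut from a tail. The lengths of the roots in it lie in a geometric progression, with a bounded number of roots of each length. Each root $J$ has distance at least $|J|$ from the stationary ends. These ends are simple zeros of $w$, so $\max_J|w|/\min_J|w|=O(1)$. Since $v_J=O(|J|\max_J|w|)$ and $\omega_J=O(1/\min_Jw^2)$, we get $E_J=O(|J|^3)$.

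Further out in a tail $\ell$ is bounded, because it is monotone, $\ell\ge c_0$, and $1/w$ keeps its sign. The $j$th cell cut from the tail thus has $E_J=O(2^jF)=O(2^{-\sigma j})$. So the sum converges.

As long as some cell has gap greater than $\eta$, Step 2 splits such a cell. After $O(\eta^{-1/4})$ splits, the setup has therefore stopped or reached a total gap of $O(\eta^{3/4})$. Take for $\eta$ a small multiple of $\varepsilon^{4/3}$. Each split needs $O(1)$ evaluations. ∎

## 5 Applications

### 5.1 Generalized Hyperbolic Distribution

We consider Generalized Hyperbolic (GH) densities with $\delta>0$ and $|\beta|<\alpha$. After an affine change of the variable we have $\mu=0$, $\alpha=1$, $|\beta|<1$ and

$$f(x)=e^{\beta x}q^\nu K_\nu(q),\qquad q=\sqrt{\delta^2+x^2},\qquad\nu=\lambda-\tfrac12 .$$

This density is unimodal, and it is log-concave exactly for $\lambda\ge1$, see Yu [15]. The generator in [10, Sect. 5.1] relies on the assertion, stated there without proof, that $T_{-1/2}\circ f$ is convex on at most one interval on each side of the mode. By (1), the next theorem proves this for all $c<0$ at once.

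**Theorem 5** *Let $\lambda<1$, $\delta>0$ and $|\beta|<\alpha$.*

*(a) $f'$ has exactly one zero $x_m$, and $f''(x_m)<0$. As $x$ moves away from $x_m$ in either direction, $\ell$ decreases strictly from $\infty$ to a negative minimum and then increases strictly to $0$.*

*(b) The infimum of $\ell$ over $x$ and $\beta$ is at most $-1/(1-\lambda)$. If $\lambda\le0$, then $\ell>-1/(1-\lambda)$ everywhere.*

In particular, all GH densities with index $\lambda$ are $T_{-1/2}$-concave if and only if $|\lambda|\ge1$.

We need some estimates for $R=K_{\nu-1}/K_\nu$. We derive them from its Riccati equation, a technique used for such ratios in [14]. Put $\kappa=1-2\nu=2(1-\lambda)$, $\theta=\log R$ and $j=-q\dot\theta$, where a dot denotes $d/dq$.

**Lemma 3** *For $\lambda<1$ and $q>0$ we have $0<j<\tanh\theta$ and $-j<q\,\dot j<0$. In particular $1+j<R$.*

*Proof* We have $\theta>0$, since $K_\nu$ increases with $|\nu|$. The Bessel recurrences give $\dot R=R^2-\kappa R/q-1$, and the standard expansion gives $R=1+\kappa/(2q)+O(q^{-2})$. Thus $j=\kappa-2q\sinh\theta\to0$ as $q\to\infty$, and

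$$\dot j=2\cosh\theta\,(j-\tanh\theta).$$

If $j\le0$ at some point, then $j$ decreases strictly from there on, contradicting $j\to0$. So $j>0$ and $\dot\theta<0$. Consequently $j-\tanh\theta$ has a positive derivative wherever it is nonnegative. If it were nonnegative at some point, $j$ would increase from there on, again a contradiction. Hence $j<\tanh\theta$ and $\dot j<0$.

The function $P=qj$ satisfies $\dot P=2P(1/q+\cosh\theta)-\kappa$, and the factor in parentheses has a negative derivative. So $\dot P\le0$ implies $\ddot P<0$. If this happened once, $P$ would eventually become negative. Therefore $\dot P=j+q\,\dot j>0$. ∎

*Proof of Theorem 5* Put $\tau=x/q$ and $z=\tau R(q)$. Then $w=\beta-z$ and $\ell=z'/(z-\beta)^2$. The function $z$ is odd, so it suffices to treat $x\ge0$ for all $\beta\in(-1,1)$. Differentiation gives

$$z'=\frac Rq\,(1-\tau^2-\tau^2j),\qquad z''=\frac{\tau R}{q^2}\Bigl[-3(1-\tau^2)(1+j)+\tau^2j(1+j)-\tau^2q\,\dot j\Bigr]. \tag{5}$$

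*Step 1: the shape of $z$.* Let $x>0$ and $z'\ge0$. Then $1-\tau^2\ge\tau^2j$, and by Lemma 3 the square bracket in (5) is less than $\tau^2(j-2j(1+j))<0$. Thus $z''<0$ at such points.

We have $z'(0)>0$ and $z=1+\kappa/(2x)+O(x^{-2})$. So $z'$ has exactly one positive zero $x_*$. The function $z$ increases and is concave on $[0,x_*]$, and then it decreases to $1$. Hence $z=\beta$ has exactly one solution $x_m$, and $z'(x_m)>0$.

*Step 2: the interval $[0,x_*]$.* We have

$$\ell'=-\frac{B}{(z-\beta)^3},\qquad B=2z'^2+(\beta-z)z''.$$

We claim that $B>0$. By Step 1 this is clear if $x=0$ or $z\ge\beta$. Otherwise $0<\tau<z<1$. Since $\tanh\theta=(z^2-\tau^2)/(z^2+\tau^2)$, Lemma 3 gives $\tau^2j<(z^2-\tau^2)/2$. Thus

$$1-\tau^2-\tau^2j>\tfrac12\bigl[(1-\tau^2)+(1-z^2)\bigr]\ge\sqrt{(1-\tau^2)(1-z^2)}.$$

From (5) and $1+j<R$ we also get $-z''<3\tau(R/q)^2(1-\tau^2)$. Together these give

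$$B\ge2z'^2+(1-z)z''>(R/q)^2(1-\tau^2)(1-z)\,[2(1+z)-3\tau]>0 .$$

So on $[-x_*,x_*]$ the function $\ell$ decreases strictly from $\infty$ to $0$ on each side of $x_m$.

*Step 3: the interval $(x_*,\infty)$.* Here $\ell<0$, and $\ell\to0$ at both ends. To finish (a), it suffices to show that $\ell''(x_1)>0$ at every critical point $x_1$ of $\ell$ in this interval.

The function $v=1/(z-\beta)$ is positive and has $v'=-\ell$. Write its tangent at $x_1$ as $(x-b)/p$, where $p>0$ and $b<x_1$. Put

$$u=\beta+\frac p{x-b},\qquad\zeta=z-u .$$

As $v''(x_1)=0$, the function $\zeta$ has at least a triple zero at $x_1$. With $m=1+\kappa$ and $A=1/x-mx/q^2$, the Riccati equation for $R$ becomes $z'=z^2+Az-x^2/q^2$. Hence

$$\zeta'=(z+u+A)\,\zeta+\frac{Q(x)}{xq^2(x-b)^2}, \tag{6}$$

where, with $L=\beta(x-b)+p$,

$$Q=xq^2(L^2+p)+L(x-b)(q^2-mx^2)-x^3(x-b)^2 .$$

This is a polynomial of degree five with leading coefficient $\beta^2-1<0$. By (6) it has at least a double root at $x_1$.

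Next consider $\zeta\exp\bigl(-\int_{x_1}^x(z+u+A)\bigr)$. It vanishes at $x_1$. It tends to $0$ at infinity, since $\zeta$ is bounded and $z+u+A\to1+\beta>0$. Its derivative has the sign of $Q$. So $Q$ changes sign in $(x_1,\infty)$.

We now show that $Q$ has at most three roots greater than $\max(0,b)$, counted with multiplicity. With $k=L(0)=p-\beta b$,

$$Q(-\infty)=+\infty,\qquad Q(0)=-kb\delta^2,\qquad Q(b)=b(\delta^2+b^2)(p^2+p).$$

- *Case $b<0$.* Here $u(0)>u(x_1)=z(x_1)>0$, so $k>0$. Then $Q(b)<0<Q(0)$, and $Q$ has two negative roots.
- *Case $b=0$.* Here $Q(0)=0$ and $Q'(0)=\delta^2(p^2+2p)>0$. So $Q$ has the root $0$ and a negative root.
- *Case $b>0$, $k>0$.* Here $Q(0)<0<Q(b)$, and $Q$ has two roots less than $b$.
- *Case $b>0$, $k\le0$.* Here $\beta>0$. As $Q(b)>0$, the number of roots greater than $b$ is odd. Suppose it is five. Then $Q'(b)<0$. But
$$Q'(b)=(\delta^2+3b^2)(p^2+p)+2\beta pb(\delta^2+b^2)+p(\delta^2+b^2-mb^2)>pb^2(3p+4-m),$$
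so $m>3p+4$. The coefficient of $x^4$ in $Q$ shows that the five roots have the sum
$$2b+\frac{\beta(2p+1-m)}{1-\beta^2}<2b,$$
a contradiction.

Thus $x_1$ is exactly a double root, and just one simple root lies to its right. Since $Q$ is eventually negative, $Q''(x_1)>0$. By (6), $\zeta'''(x_1)>0$. Finally,

$$v-\frac{x-b}p=-\frac{\zeta}{(z-\beta)(u-\beta)},$$

so $\ell''(x_1)=-v'''(x_1)>0$. This proves (a).

*Step 4: part (b).* As $x\to\infty$ we have $1/(z-1)\sim x/(1-\lambda)$. So its derivative $-z'/(z-1)^2$ has upper limit at least $1/(1-\lambda)$. Letting $\beta\to1$ at suitable fixed points $x$ gives the first claim.

Now let $\lambda\le0$. Only $x>x_*$ needs attention, and there

$$-\ell<\frac{-z'}{(z-1)^2}=\frac Rq\cdot\frac{\tau^2(1+j)-1}{(\tau R-1)^2}.$$

For fixed $R$ and $j$, the last fraction has the $\tau$-derivative $2(R-\tau(1+j))/(\tau R-1)^3$, which is positive for $1/R<\tau\le1$. Setting $\tau=1$ yields $-\ell<-\dot R/(R-1)^2$.

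A standard integral representation shows that $e^qq^\nu K_\nu(q)$ is a constant multiple of $\int_0^\infty y^{-\lambda}e^{-V(y)}dy$, where $V(y)=qy+\lambda\log(2+y)$. Let $Y$ have a density proportional to this integrand. Then $R-1=\mathrm EY$ and $-\dot R=\operatorname{Var}Y$. Integration by parts gives

$$\mathrm E[YV'(Y)]=1-\lambda,\qquad\mathrm E[Y^2V'(Y)]=(2-\lambda)\,\mathrm EY .$$

Since $V'$ is nondecreasing, $Y$ and $V'(Y)$ have nonnegative covariance under the size-biased law. This means $(2-\lambda)(\mathrm EY)^2\ge(1-\lambda)\mathrm EY^2$, a case of Borell's moment inequality [3]. Hence $\operatorname{Var}Y\le(\mathrm EY)^2/(1-\lambda)$, which proves (b). ∎

For $\lambda<1$, the starting partition of Algorithm 1 can now be found from the mode alone. Evaluate $1/w$ at the points $x_m+2^i$ until two successive secant slopes satisfy $\sigma_1<\sigma_2$ and $\sigma_2\ge-\frac12$. By Theorem 5(a) this happens after finitely many steps. Beyond the last point, $\ell$ is increasing and at least $-\frac12$. Between the mode and that point it is a valley. The left side is treated in the same way. So Theorem 4 applies with four pieces and $c_0=-\frac12$.

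### 5.2 Truncated Distributions

The hypotheses of Theorem 2 are preserved under truncation. This gives table sizes that do not depend on the truncation interval, however small its probability.

**Corollary 1** *For every $\lambda<0$ there is a constant $C(\lambda)$ such that, for every $\varepsilon\in(0,1]$, every GH density with index $\lambda$, $\delta>0$ and $|\beta|<\alpha$, truncated to any interval, has a table with $\rho\le1+\varepsilon$ and at most $C(\lambda)\varepsilon^{-1/3}$ cells. The same holds with an absolute constant for normal densities and for gamma densities with shape parameter $a>1$.*

*Proof* By Theorem 5, the truncation interval splits into at most four intervals that satisfy the hypotheses of Theorem 2 with $\gamma=-\lambda/(1-\lambda)$. The standardized normal and gamma densities have $\ell=x^{-2}$ and $\ell=(a-1)/(x-a+1)^2$, so two intervals and $\gamma=1$ suffice. Apply Theorem 2 with $\varepsilon/2$. ∎

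## 6 Conclusions

Under Conditions (C1)–(C3), free choice of the exponents raises the order of transformed density rejection from two to three, with the optimal constant given in Theorem 3. If the stationary points are nondegenerate, Algorithm 1 reaches this order without a second derivative.

The price is a different kind of starting partition. It must contain the stationary points and separate the turning points of the local concavity. For the GH densities of Theorem 5, the mode is enough to find it. Our results concern table sizes and evaluation counts in exact arithmetic. We have not measured running times, and the powers in (3) cost more per variate than inversion with $c=-\frac12$.

## References

1. Birman, M.Sh., Solomyak, M.Z.: Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sbornik **73**, 331–355 (1967). (Source of the counting technique in the proof of Theorem 4.)
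2. Bojanic, R., DeVore, R.: On polynomials of best one sided approximation. L'Enseignement Mathématique **12**, 139–164 (1966)
3. Borell, C.: Complements of Lyapunov's inequality. Math. Annalen **205**, 323–331 (1973)
4. Botts, C., Hörmann, W., Leydold, J.: Transformed density rejection with inflection points. Statistics and Computing **23**(2), 251–260 (2013)
5. Evans, M., Swartz, T.: Random variable generation using concavity properties of transformed densities. J. Comput. Graph. Statist. **7**(4), 514–528 (1998)
6. Evans, M., Swartz, T.: Approximating Integrals via Monte Carlo and Deterministic Methods. Oxford University Press (2000)
7. Gilks, W.R., Wild, P.: Adaptive rejection sampling for Gibbs sampling. Applied Statistics **41**(2), 337–348 (1992)
8. Görür, D., Teh, Y.W.: Concave-convex adaptive rejection sampling. J. Comput. Graph. Statist. **20**(3), 670–691 (2011)
9. Hörmann, W.: A rejection technique for sampling from T-concave distributions. ACM Trans. Math. Software **21**(2), 182–193 (1995)
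10. Hörmann, W., Leydold, J.: A generalized transformed density rejection algorithm. Research Report 135, Institute for Statistics and Mathematics, WU Vienna (2022)
11. Hörmann, W., Leydold, J., Derflinger, G.: Automatic Nonuniform Random Variate Generation. Springer, Berlin (2004)
12. Kiefer, J.: Sequential minimax search for a maximum. Proc. Amer. Math. Soc. **4**, 502–506 (1953)
13. Raim, A.M., Livsey, J.A., Irimata, K.M.: Rejection sampling with vertical weighted strips. arXiv:2401.09696 (2024)
14. Segura, J.: Bounds for ratios of modified Bessel functions and associated Turán-type inequalities. J. Math. Anal. Appl. **374**, 516–528 (2011)
15. Yu, Y.: On normal variance-mean mixtures. arXiv:1106.2333 (2011)
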